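# Identification and estimation of vaccine effectiveness in the test-negative design when the symptom screen breaks equi-confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) enrolls only patients whose illness passes a symptom screen. Boyer, Li, Shi and Tchetgen Tchetgen justified the design under equi-confounding of the illnesses that pass. We ask whether a confounder that acts identically on test-positive and test-negative illness before the screen still cancels after it. In general it does not, and a stricter screen or adjustment for severity can increase the bias. We show how to remove the bias with the symptoms recorded on enrolled patients, under a nonparametric convolution form of equi-confounding. For discrete symptom records, we characterize the screens under which the risk ratio among the vaccinated is identified, and we give a doubly robust estimator. For an additive severity score truncated at a threshold, we give identification conditions that allow the vaccine both to prevent and to attenuate illness. For a vaccine that only prevents illness, we determine the minimax rate under every tail envelope. It ranges from $n^{-1/2}$ through $n^{-1/3},n^{-1/4},\ldots$ to no convergence at all, and an odds ratio computed on pairs of patients attains it without tuning.

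## Introduction

A test-negative study recruits patients who meet a clinical case definition and compares vaccination between those who test positive and negative for a target pathogen [1]. Its appeal is that traits shared by the two groups, such as a tendency to seek care, may cancel. The limits of this argument have been discussed at length [2,3].

Boyer et al. [4] recently made the cancellation precise. They identify the risk ratio among the vaccinated when unmeasured confounding of the two illnesses is equal on the odds ratio scale. In their framework, illness means illness that meets the case definition, so the assumption concerns one particular screen. Suppose that frailty adds the same amount to the severity of every infection. It will generally push different proportions of mild and severe infections over a threshold. A confounder can thus treat both pathogens alike and still violate the assumption, much as parallel trends can depend on the scale of the outcome [5].

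Other remedies for bias in the TND address different problems or need more data. One can adjust for recorded severity [6], but here severity is a common effect of frailty and the pathogen. Proximal methods require additional negative controls [7], and sensitivity analyses give bounds [8]. Recent targeted estimators retain the conditional odds ratio as their identifying expression [9]. The closest precedent for our approach is due to Bonhomme and Sauder [10], who use convolutions to recover counterfactual distributions in additive difference-in-differences models. The same cross-relation is used in blind deconvolution [11]. Those arguments use complete distributions, whereas a TND reveals neither the illnesses that fail the screen nor their number.

In this article, we study when the truncated data nevertheless suffice. For discrete symptom records, we give a necessary and sufficient condition on the screen. For additive severity, we show that unbounded tails lighter than every exponential identify the whole distribution of the vaccine's action, provided that action is independent of untreated severity. We then construct estimators and, for a vaccine that only prevents illness, prove matching upper and lower bounds on the estimation error.

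## Setup and observed data

Following [4], $X$ denotes covariates and $V\in\{0,1\}$ vaccination. The outcome $Y$ is 2 for a positive test, 1 for a negative test and 0 for no test, and $S=\mathbb 1(Y\ne0)$.

To separate the screen from the illness, let $J$ be the value $Y$ would take if the screen were waived. When $J\neq0$, the illness has a *presentation* $M\in\mathcal M$, such as a list of symptoms or a severity score. The screen is a nonempty set $\Sigma\subseteq\mathcal M$, and
$$Y=J\,\mathbb 1(M\in\Sigma).$$
We observe $n\ge2$ independent draws of $(X,V,Y,M)$ given $S=1$.

Superscripts denote potential outcomes. For $a,v\in\{0,1\}$ and $y\in\{1,2\}$, define the finite measures
$$\nu^a_{vy}(dm)=\Pr[V=v,\ J^a=y,\ M^a\in dm\mid X],\qquad \nu_{vy}=\nu^v_{vy}.$$
We suppress their dependence on $X$. Under consistency, the TND reveals the restrictions of the four $\nu_{vy}$ to $\Sigma$, up to the common factor $\Pr[S=1\mid X]$.

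Host and pathogen contributions combine by a known commutative and associative operation $\circ$ on $\mathcal M$, with identity $\iota$. The convolution $G*F$ of two measures is the image of $G\times F$ under $\circ$. We have three examples in mind.

1. *Checklists.* A symptom is recorded if the pathogen provokes it and the host expresses it. Then $\circ$ is intersection and $\iota$ is the full list.
2. *Delays.* The number of days from onset to presentation is an illness delay plus a patient delay. Totals beyond the eligibility window are merged into one category.
3. *Severity.* Here $\mathcal M=\mathbb R$, $\circ$ is addition and $\Sigma=(0,\infty)$.

## Causal estimands for the test-negative design

Our target is the risk ratio among the vaccinated studied in [4],
$$\Psi=\frac{\Pr[Y^1=2\mid V=1]}{\Pr[Y^0=2\mid V=1]}=\frac{E[\nu^1_{12}(\Sigma)]}{E[\nu^0_{12}(\Sigma)]},$$
whose denominator is assumed positive. Vaccine effectiveness is $1-\Psi$. We write $\Theta$ for the same ratio with $J$ in place of $Y$. It counts target infections whether or not they pass the screen.

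## Illustrative example

In both illustrations the vaccine has no effect, and the four $(V,J)$ cells are equally large before screening.

### A checklist

The screen is "fever or cough". The target pathogen provokes both symptoms. The other pathogen provokes both half of the time, and otherwise only cough. Vaccinated hosts express every provoked symptom, while unvaccinated hosts express each independently with probability $1/2$. The TND odds ratio is $(5/8)/(3/4)=5/6$.

Equi-confounding does hold for each of the screens "fever", "cough" and "fever and cough", because the probability of passing each is a host factor times a pathogen factor. We can therefore compute the counterfactual number of vaccinated cases under each, add the first two and subtract the third. This returns $\Psi=1$.

### A severity score

Let severity be normal with variance one, with mean $-1$ for unvaccinated test-negative illness. The target pathogen adds $1$. The vaccinated are frailer, which adds $1/2$ for either pathogen. The TND odds ratio is
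$$\frac{\Phi(1/2)\Phi(-1)}{\Phi(-1/2)\Phi(0)}\approx0.71.$$
Given $M=m$, it equals $e^{-1/2}\approx0.61$ for every $m$. Logistic regression on vaccination and severity is thus correctly specified, and reports 39% effectiveness. Raising the threshold leads to the same value.

Now compare two kinds of pair: a vaccinated case with an unvaccinated control, and a vaccinated control with an unvaccinated case. Each contains one host of each type and one pathogen of each type, so their total severities have the same law before screening. When the total is large, both members very probably pass. Among enrolled patients, the ratio of the frequencies of the two kinds is $0.90$, $0.97$ and $0.99$ at totals of $3$, $4$ and $5$.

## Identification

### Identifiability conditions

We assume the following throughout.

**(B1)** *Consistency.* $(J,M)=(J^V,M^V)$.

**(B2)** *No effect on test-negative illness or its presentation.* $\nu^0_{11}=\nu^1_{11}$.

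**(B3)** *Convolution equi-confounding.* $\nu^0_{12}*\nu^0_{01}=\nu^0_{11}*\nu^0_{02}$.

Together they give
$$\nu^0_{12}*\nu_{01}=\nu_{11}*\nu_{02}.\tag{1}$$
When $\mathcal M$ has one element, (B3) is the equi-confounding assumption of [4].

For a mechanism, let $U$ be an unmeasured confounder of any dimension. Suppose that $\Pr[J^0=y\mid U,V,X]=c(U,X)k_y(X)$ and $M^0=H(U,X)\circ W$, where the law of $W$ given $(J^0=y,U,V,X)$ depends only on $(y,X)$. Then
$$\nu^0_{vy}=G_v*F_y,\tag{2}$$
where $G_v(dm)=E[c\,\mathbb 1(V=v,H\in dm)\mid X]$ and $F_y$ is $k_y$ times the law of $W$. This implies (B3), however strongly $U$ is related to vaccination. All our counterexamples have the form (2).

### Identification with discrete symptom records

Let $\mathcal M$ be finite, and suppose that each $m$ satisfies $m^{j+1}=m^j$ for some $j\ge1$, with powers taken under $\circ$. Checklists and delays have this property. We add:

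**(B4)** *Overlap.* $\nu_{01}(\{\iota\})>0$ almost surely.

Call the screen *absorbing* if failure cannot be undone, that is, if $m\notin\Sigma$ implies $m\circ m'\notin\Sigma$ for every $m'$. Eligibility windows for delays are absorbing. So are checklist rules such as "at least two of these symptoms".

For vectors $f,g\in\mathbb R^\Sigma$, define
$$(fg)(m)=\sum_{m',m''\in\Sigma:\ m'\circ m''=m}f(m')g(m''),\qquad \langle f\rangle=\sum_{m\in\Sigma}f(m).$$
Let $p_{vy}(X)$ be the vector with entries $\Pr[V=v,Y=y,M=m\mid S=1,X]$.

**Proposition 1.** *Assume (B1)–(B4).*

*(a) If the screen is absorbing, then $p_{01}(X)$ is invertible under this product, and*
$$\Psi=\frac{\Pr[V=1,Y=2\mid S=1]}{E\big[\langle p_{11}(X)\,p_{02}(X)\,p_{01}(X)^{-1}\rangle\mid S=1\big]}.\tag{3}$$

*(b) Otherwise there are two populations that satisfy the assumptions, give every presentation positive mass in every cell, and have the same TND law but different values of $\Psi$.*

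*Proof.* See eAppendix 1.1.

**Remark.** Expression (3) is the formula of [4] with vectors in place of probabilities. It leaves the vaccine's effect on the target illness unrestricted. Part (b) applies, for instance, when hosts contribute background symptoms of their own, so that $\circ$ is union, and the screen requires at least one symptom.

### Identification with additive severity

A severity threshold is not absorbing, because a virulent pathogen can carry a robust host across it. Identification is still possible under two further conditions, imposed in each covariate stratum.

**(B5)** *Independent vaccine action.* $\nu^1_{12}=\mu*\nu^0_{12}$ for an unknown finite measure $\mu$ on $(-\infty,0]$.

**(B6)** *Light, unbounded tails.* Each $\nu_{vy}$ has support unbounded above, and $\int_{(0,\infty)}e^{sm}\nu_{vy}(dm)<\infty$ for every $s>0$.

Under (B5), the vaccine multiplies the risk of infection by the total mass of $\mu$. It also lowers the severity of breakthrough infections by an independent amount with an arbitrary distribution. A vaccine that only prevents infection has $\mu=\theta\delta_0$, where $\delta_m$ is the unit mass at $m$. Condition (B6) concerns only the observed law.

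**Proposition 2.** *Assume (B1)–(B3) and (B5).*

*(a) Under (B6), the TND law identifies $\mu$. If $0$ belongs to the support of $\mu$ in almost every stratum, it also identifies $\Psi$.*

*(b) Identification of $\Psi$ can fail if any one of three requirements is dropped: finite exponential moments, unbounded support, or $0\in\operatorname{supp}\mu$. With exponential tails of arbitrarily large rates, a single TND law is compatible with every $\Psi\in(0,\infty)$.*

*Proof.* See eAppendix 1.2.

**Remark.** Within a stratum, the total mass of $\mu$ is $\Theta$. Enrolled patients therefore identify the effect on all target infections, including those that fail the screen, and separate prevention from attenuation. The support condition says that some breakthrough infections are attenuated arbitrarily little. Whether it holds is itself identified.

**Remark.** The argument is a form of identification at infinity [12], but it does not require the conditional odds ratio to become unbiased at high severity. The normal example satisfies (B6), and its conditional odds ratio has the same bias at every severity.

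## Estimation

In this section, expectations are taken under the TND law.

### A doubly robust estimator for absorbing screens

Put $\alpha=p_{02}p_{01}^{-1}$ and $\beta=p_{11}p_{01}^{-1}$. These are vector versions of the odds of testing positive among the unvaccinated and the odds of vaccination among controls. With $\xi_{vy}=\mathbb 1(V=v,Y=y)\delta_M$, define
$$\zeta(\alpha,\beta)=\big\langle \xi_{11}\alpha(X)+\xi_{02}\beta(X)-\xi_{01}\alpha(X)\beta(X)\big\rangle,\qquad 
\widehat\Psi_{dr}=\frac{\sum_i\mathbb 1(V_i=1,Y_i=2)}{\sum_i\zeta_i(\widehat\alpha,\widehat\beta)}.$$
The sample is split in half, and each half uses nuisance estimates from the other [13]. Norms below are in $L^2$.

**Proposition 3.** *In the setting of Proposition 1(a), let $\alpha,\beta$ and their estimates be uniformly bounded. Then $\widehat\Psi_{dr}$ is consistent if either $\|\widehat\alpha-\alpha\|$ or $\|\widehat\beta-\beta\|$ is $o_p(1)$. If both are, and their product is $o_p(n^{-1/2})$, then*
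$$\sqrt n(\widehat\Psi_{dr}-\Psi)\to_d N\left(0,\ \frac{E[\{\mathbb 1(V=1,Y=2)-\Psi\zeta(\alpha,\beta)\}^2]}{E[\zeta(\alpha,\beta)]^2}\right).$$

*Proof.* See eAppendix 2.

### The pair odds ratio for additive severity

Fix one stratum and suppose that the vaccine only prevents infection, so that $\mu=\Psi\delta_0$. Divide all the $\nu$ by $\Pr[S=1]$, and let $\nu^+_{vy}$ be the restriction of $\nu_{vy}$ to $(0,\infty)$. For $\tau>0$, define
$$a(\tau)=(\nu^+_{12}*\nu^+_{01})[\tau,\infty),\qquad b(\tau)=(\nu^+_{11}*\nu^+_{02})[\tau,\infty),$$
$$w(\tau)=a(\tau)+b(\tau),\qquad t(\tau)=\Pr[M\ge\tau\mid S=1].$$
Suppose that, in each cell, at most $\Lambda$ illnesses fail the screen for each one that passes:

**(C1)** $\nu_{vy}(-\infty,0]\le\Lambda\,\nu_{vy}(0,\infty)$ for all $v,y$.

Define $\bar a,\bar b$ like $a,b$, using the unrestricted measures. A pair with total at least $\tau$ is lost to the screen only if one member has severity at most $0$ and the other at least $\tau$. Together with (1), this gives
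$$\bar a=\Psi\bar b,\qquad 0\le\bar a-a\le\Lambda t,\qquad 0\le\bar b-b\le\Lambda t.\tag{4}$$

Let $\widehat t$ be the empirical tail, and put
$$\widehat a(\tau)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb 1\{(V_i,Y_i)=(1,2),\ (V_j,Y_j)=(0,1),\ M_i+M_j\ge\tau\}.$$
Define $\widehat b$ and $\widehat w$ likewise. The *pair odds ratio* is
$$\widehat\Psi_{pair}=\frac{\widehat a(\widehat\tau)}{\widehat b(\widehat\tau)},\qquad 
\widehat\tau\in\arg\min_{\tau>0:\ \widehat w(\tau)>0}\left\{\frac{\widehat t(\tau)}{\widehat w(\tau)}+\frac1{\sqrt{n\widehat w(\tau)}}\right\}.\tag{5}$$
The criterion takes finitely many values. If $\widehat w\equiv0$, set $\widehat\Psi_{pair}=1$. The conventional odds ratio corresponds to $\tau\downarrow0$.

To describe the best possible accuracy, fix $\Lambda\ge1$, $h>0$, $\kappa\in(0,1/6]$ and any sequence $Q_1,Q_2,\ldots$ in $[0,1]$. Let $\mathcal P$ contain the populations of this subsection that satisfy (C1) and

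**(C2)** $\nu_{vy}[h,\infty)\ge\kappa$ for all $v,y$;

**(C3)** $t((k+1)h)\le Q_k$ for all $k\ge1$.

Define
$$\varepsilon_n=\min_{k\ge1}\ \max\big\{Q_k^{1/k},\ n^{-1/(k+1)}\big\}.\tag{6}$$
We measure error on the scale $\vartheta=\Psi/(1+\Psi)$, for which (5) gives $\widehat\vartheta=\widehat a(\widehat\tau)/\widehat w(\widehat\tau)$. Taking total masses in (1) shows that $\Psi\le(1+\Lambda)^2/\kappa^2$ on $\mathcal P$, so rates on the two scales agree.

**Proposition 4.** *Let $C_\Lambda=102+63\Lambda$ and $z\ge1$.*

*(a) Under (C1), for every $\tau>0$ with $w(\tau)>0$,*
$$\Pr\left[|\widehat\vartheta-\vartheta|>C_\Lambda z^3\left\{\frac{t(\tau)}{w(\tau)}+\frac1{\sqrt{nw(\tau)}}\right\}\right]\le\frac{26}z.$$

*(b) The pair odds ratio attains the rate (6):*
$$\sup_{\mathcal P}\Pr\big[|\widehat\vartheta-\vartheta|>C_\Lambda z^3\kappa^{-2}\varepsilon_n\big]\le26/z.$$

*(c) Every estimator $\widetilde\vartheta$ satisfies*
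$$\sup_{\mathcal P}\Pr\big[|\widetilde\vartheta-\vartheta|\ge\varepsilon_n/36\big]\ge1/4.$$

*Proof.* See eAppendix 3.

Thus $\varepsilon_n$ is the minimax rate, with no logarithmic gap. Estimator (5) attains it without knowing $\Lambda$, $h$, $\kappa$ or $Q$. Uniformly consistent estimation is possible exactly when $\inf_kQ_k^{1/k}=0$. Evaluating (6) gives the following cases.

| Tail restriction | Minimax rate |
|---|---|
| $M<(K+1)h$, for an integer $K\ge1$ | $n^{-1/(K+1)}$ |
| $t(m)\le e^{-m^q}$ at $m=2h,3h,\ldots$, with $q>1$ | $\exp\{-(h+o(1))(\log n)^{1-1/q}\}$ |
| $Q_k=e^{-\lambda k}$ | $\max\{e^{-\lambda},n^{-1/2}\}$ |

**Remark.** Part (a) can be much better than the worst case. In the normal example, $\log t(\tau)=-\tau^2/2+O(\tau)$ and $\log w(\tau)=-\tau^2/4+O(\tau)$. Taking $\tau^2=\frac43\log n$ bounds the error by $n^{-1/3+o(1)}$ in probability.

## Sensitivity analysis

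An investigator may prefer not to assume anything about tails. For a vaccine that only prevents infection, (4) yields
$$\sup_{\tau>0}\frac{a(\tau)}{b(\tau)+\Lambda t(\tau)}\ \le\ \Psi\ \le\ \inf_{\tau>0}\frac{a(\tau)+\Lambda t(\tau)}{b(\tau)},$$
where terms with zero denominators are omitted. Studies that swab regardless of symptoms can inform $\Lambda$. For example, $\Lambda=2$ says that at least a third of the illnesses in each cell pass the screen. If $\inf_\tau t(\tau)/w(\tau)=0$, the bounds coincide for every valid $\Lambda$.

Departures from (B3) can be handled with the exponential tilt of [4]. If the right side of (1) is multiplied by $e^\eta$, then $e^{-\eta}\nu^0_{12}$ satisfies the original equation. The true $\Psi$ is therefore $e^{-\eta}$ times the value identified above.

## Discussion

Equal action of a confounder on two infections does not imply equi-confounding of the illnesses that a study enrolls. The information needed to correct the difference can lie in the symptoms of the enrolled patients. Studies should therefore retain the full checklist or score, and should consider whether their screen is absorbing. If it is, the correction allows any vaccine effect and admits root-$n$ inference. With a severity threshold, the correction depends on the sickest patients and can be unavoidably slow.

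Our results have limitations. The operation $\circ$, including the scale on which severity is additive, is a substantive assumption. For a nontrivial presentation, (B3) is an alternative to the assumption of [4] and is not implied by it. For vaccines that attenuate additive severity, we have proved identification but no rate. The constants in Proposition 4 are conservative, and we have not studied finite-sample performance by simulation.

## eAppendix 1. Proofs of the identification results

Our counterexamples have no covariates and are specified by finite measures. To obtain a population, multiply these measures by a small common constant, set $\Pr[V=1]=1/2$, and assign the remaining probability to $J^a=0$. The constant affects neither $\Psi$ nor the TND law.

### 1.1 Proof of Proposition 1

(a) Signed measures on $\mathcal M$ form a commutative algebra under convolution. Because the screen is absorbing, those that vanish on $\Sigma$ form an ideal. The quotient is $\mathbb R^\Sigma$ with the product in the text, and the quotient map is restriction. Also $\iota\in\Sigma$, since otherwise $\Sigma$ would be empty. Thus $\Pr[S=1\mid X]>0$ by (B4), and restricting (1) gives
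$$D\,p_{01}=p_{11}p_{02},\qquad D=\nu^0_{12}|_\Sigma\big/\Pr[S=1\mid X].$$

An element of a finite-dimensional commutative unital algebra is invertible if no unital homomorphism $\chi$ into $\mathbb C$ vanishes on it. For any such $\chi$, the relation $m^{j+1}=m^j$ forces $\chi(\delta_m)\in\{0,1\}$, and $\chi(\delta_\iota)=1$. Hence $\chi(p_{01})\ge p_{01}(\iota)>0$, so $p_{01}$ is invertible and $D=p_{11}p_{02}p_{01}^{-1}$. Finally,
$$E[\langle D\rangle\mid S=1]=E[\nu^0_{12}(\Sigma)]/\Pr[S=1],$$
which proves (3).

(b) Choose $m\notin\Sigma$ and $m'$ with $m\circ m'\in\Sigma$. Let $G$ be counting measure on $\mathcal M$. For $c\in\{0,1\}$, use (2) with
$$F_1=\delta_\iota,\qquad F_2=G_0=G,\qquad G_1=G+c\delta_m,$$
and set $\nu^1_{12}=G*G$. All cells have full support, and their restrictions to $\Sigma$ do not depend on $c$. However, $\nu^0_{12}(\Sigma)=(G*G)(\Sigma)+c(\delta_m*G)(\Sigma)$, and the coefficient of $c$ is positive. ∎

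### 1.2 Proof of Proposition 2

We use the following classical results [14,15].

- *Phragmén–Lindelöf.* A function analytic in a quadrant, continuous on its closure and of exponential type is bounded by its supremum on the boundary. The same conclusion holds for a bounded analytic function in a half-plane.
- *Krein.* An entire function that is a ratio of bounded analytic functions in each of two complementary half-planes is of exponential type.
- *Paley–Wiener–Schwartz.* A finite signed measure whose Fourier transform extends to an entire function of exponential type has compact support.
- *Titchmarsh.* For nonzero signed measures $\sigma,\sigma'$ with compact support, $\max\operatorname{supp}(\sigma*\sigma')=\max\operatorname{supp}\sigma+\max\operatorname{supp}\sigma'$.

Step 2 below follows an idea from the theory of cyclic vectors for the backward shift [16].

(a) Take two populations with the same TND law, and mark the second with primes. Fix a stratum and divide each population's $\nu$ by its own $\Pr[S=1\mid X]$. The restrictions $\nu^+_{vy}$ to $(0,\infty)$ then agree. Write $L_\sigma(s)=\int e^{sm}\sigma(dm)$.

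*Step 1: $\mu=\mu'$.* Convolving (1) with $\mu$ gives, for real $s\ge0$,
$$L_\mu(s)=\frac{L_{\nu_{12}}(s)L_{\nu_{01}}(s)}{L_{\nu_{11}}(s)L_{\nu_{02}}(s)}.$$
Let $R(s)$ be the same ratio formed from the $\nu^+_{vy}$, which is common to both populations. The difference $L_{\nu_{vy}}-L_{\nu^+_{vy}}$ is bounded on $s\ge0$. For every $K>0$ we also have $L_{\nu^+_{vy}}(s)\ge e^{Ks}\nu_{vy}[K,\infty)$, and the last factor is positive by (B6). Thus, as $s\to\infty$,
$$L_\mu(s)=R(s)\{1+O(e^{-Ks})\},$$
and likewise for $\mu'$. Since $L_\mu$ is bounded, so is $R$ for large $s$. Therefore $L_{\mu-\mu'}(s)=O(e^{-Ks})$.

On $\operatorname{Re}s\ge0$, the function $e^{Ks}L_{\mu-\mu'}(s)$ is of exponential type. It is bounded on the positive real axis, and it is bounded by the total variation $\|\mu-\mu'\|$ on the imaginary axis. Apply Phragmén–Lindelöf in the two quadrants and then in the half-plane. This gives
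$$|L_{\mu-\mu'}(s)|\le\|\mu-\mu'\|e^{-K\operatorname{Re}s}.$$
Letting $K\to\infty$ shows that the transform vanishes, so $\mu=\mu'$.

*Step 2: the counterfactual measures agree above the threshold.* Let $\sigma$ be the restriction of $\nu^0_{12}-(\nu^0_{12})'$ to $(0,\infty)$. Convolution with $\mu$ moves no mass to the right. Hence (B5) and the equality of the observed measures show that $\mu*\sigma$ vanishes on $(0,\infty)$.

By (B6), $\mu\ne0$ and $L_{\nu^0_{12}}=L_{\nu_{12}}/L_\mu$ is finite for all $s\ge0$. The same holds in the second population. Thus $L_\sigma$ is entire, and it is bounded on $\operatorname{Re}s\le0$. On $\operatorname{Re}s>0$ it equals $L_{\mu*\sigma}/L_\mu$. Both of these transforms are bounded there, because both measures live on $(-\infty,0]$. By Krein's theorem, $L_\sigma$ is of exponential type, so $\sigma$ has compact support.

Suppose that $\sigma\ne0$, and put $\omega=\max\operatorname{supp}\sigma>0$. Let $\mu_1$ be the restriction of $\mu$ to $[-\omega-1,0]$. Then $(\mu-\mu_1)*\sigma$ lives on $(-\infty,0)$, so $\mu_1*\sigma$ vanishes on $(0,\infty)$. But $0\in\operatorname{supp}\mu_1$, and Titchmarsh's theorem gives $\max\operatorname{supp}(\mu_1*\sigma)=\omega$. This contradiction shows that $\sigma=0$.

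Consequently $\nu^0_{12}(\Sigma)/\Pr[S=1\mid X]$ is identified. Averaging it over $X$ given $S=1$ identifies $\Psi$, as in eAppendix 1.1.

(b) Each of the following families has the form (2) and violates only the stated requirement.

*Exponential tails.* Fix distinct $\lambda_1,\lambda_2>0$. For $r\in\mathbb R$, take
$$G_0=\delta_0,\quad G_1=e^{-\lambda_1r}\delta_r,\quad F_y(dm)=e^{-\lambda_ym}\mathbb 1(m>-|r|)\,dm,\quad \mu=e^{(\lambda_1-\lambda_2)r}\delta_0.$$
For every $r$, each $\nu^+_{vy}$ has density $e^{-\lambda_ym}$. Yet $\Psi=e^{(\lambda_1-\lambda_2)r}$ takes every positive value.

*Bounded support.* For $c\in[0,1]$, take $F_1=\delta_0$, $F_2=G_0=\delta_1$, $G_1=\delta_1+c\delta_0$ and $\mu=\{\delta_0+(1-c)\delta_{-1}\}/4$. Then $\nu^+_{01}=\nu^+_{11}=\delta_1$, $\nu^+_{02}=\delta_2$ and $\nu^+_{12}=(\delta_1+\delta_2)/4$, while $\Psi=1/(2+2c)$.

*Zero outside the support of $\mu$.* Let $G_0$ be standard normal. For $c\ge0$, take $G_1=G_0+c\delta_0$, $F_1=\delta_0$, $F_2=\delta_1$ and $\mu=\delta_{-1}$. The observed measures do not depend on $c$, but $\nu^0_{12}(\Sigma)=\Phi(1)+c$. This family also shows that (B1)–(B3) and (B6) alone do not identify $\Psi$. ∎

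## eAppendix 2. Proof of Proposition 3

The parameter has the mixed bias property [17] in the algebra $\mathbb R^\Sigma$. Indeed, for fixed $\widetilde\alpha,\widetilde\beta$, commutativity gives
$$p_{11}\widetilde\alpha+p_{02}\widetilde\beta-p_{01}\widetilde\alpha\widetilde\beta=p_{01}\alpha\beta-p_{01}(\widetilde\alpha-\alpha)(\widetilde\beta-\beta).$$
Apply $\langle\cdot\rangle$ and take expectations. The left side becomes $E\zeta(\widetilde\alpha,\widetilde\beta)$, and the first term on the right becomes the denominator of (3). The remaining term is $O(\|\widetilde\alpha-\alpha\|\,\|\widetilde\beta-\beta\|)$ by Cauchy–Schwarz.

Given the training half, the summands in the other half are independent and bounded, which proves consistency. Under the stronger hypotheses, $\zeta(\widehat\alpha,\widehat\beta)-\zeta(\alpha,\beta)$ has conditional mean $o_p(n^{-1/2})$ and conditional variance $o_p(1)$. Its sample average is therefore $o_p(n^{-1/2})$ by Chebyshev's inequality. The central limit theorem and the delta method finish the proof. ∎

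## eAppendix 3. Proof of Proposition 4

### 3.1 The adaptive bound

We first show that, for $g\in\{a,w,t\}$ and $0<x\le1/4$,
$$E\sup_{\tau>0}\frac{|\widehat g(\tau)-g(\tau)|}{\max\{g(\tau),x\}}\le\frac{5\sqrt3}{\sqrt{nx}}.\tag{A1}$$
Let $\Gamma$ be the empirical distribution function of $N$ independent uniform variables. The process $\Gamma(u)/u-1$ is a reverse martingale, and $\{\Gamma(u)-u\}/(1-u)$ is a martingale. Doob's $L^2$ inequality, applied to the first on $[x,1]$ and the second on $[0,x]$, gives
$$E\sup_u\frac{|\Gamma(u)-u|}{\max(u,x)}\le\frac2{\sqrt{Nx}}+\frac2{\sqrt{Nx(1-x)}}\le\frac5{\sqrt{Nx}}.$$
By the quantile transform, this bound holds for any empirical tail function, and hence for $\widehat t$.

For $\widehat a$ and $\widehat w$, assign each ordered pair its total severity if it has a required type, and $-\infty$ otherwise. Each statistic is the average, over permutations of the sample, of the empirical tail function of $N=\lfloor n/2\rfloor\ge n/3$ disjoint pairs [18]. Jensen's inequality now gives (A1).

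Fix $\tau$ with $w(\tau)>0$. Put
$$r=\frac{t(\tau)}{w(\tau)}+\frac1{\sqrt{nw(\tau)}},\qquad x=\frac1{nr^2}.$$
Then $x\le w(\tau)\le1/4$, where the last inequality holds because the four observed masses sum to one. If $zr>1/2$, the claim is trivial since $|\widehat\vartheta-\vartheta|\le1$. Assume therefore that $zr\le1/2$.

By (A1) and Markov's inequality, with probability at least $1-26/z$ we have $|\widehat g-g|\le zr\max(g,x)$ at every threshold, for all three functions. Work on this event. Wherever $g\ge x$ we have $g\le2\widehat g$, so at every threshold
$$|\widehat g-g|\le zr(2\widehat g+x).\tag{A2}$$

At $\tau$, we have $\widehat w\ge w/2$ and $\widehat t\le\frac32t+zrx\le(\frac32+z)rw$. The criterion in (5) is thus at most $(3+2z+\sqrt2)r\le7zr$ there. It is no larger at $\widehat\tau$, so at $\widehat\tau$
$$\widehat t\le7zr\,\widehat w,\qquad x\le49z^2\widehat w.$$
Inserting these bounds and $\widehat a\le\widehat w$ in (A2) gives, still at $\widehat\tau$,
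$$|\widehat a-a|\le51z^3r\,\widehat w,\qquad|\widehat w-w|\le51z^3r\,\widehat w,\qquad t\le2\widehat t+zrx\le63z^3r\,\widehat w.$$
Finally, (4) implies
$$|a-\vartheta w|=|\vartheta(\bar b-b)-(1-\vartheta)(\bar a-a)|\le\Lambda t.$$
Hence $|\widehat a-\vartheta\widehat w|\le(102+63\Lambda)z^3r\,\widehat w$, which is part (a).

### 3.2 The upper bound

Write $t_k=t(kh)$. By (C2), $t_1\ge4\kappa$. Pairing a patient of severity at least $kh$ with one of severity at least $h$ gives
$$a((k+1)h)\ge\kappa\max\{\nu_{12}[kh,\infty),\ \nu_{01}[kh,\infty)\}.$$
The analogous bound holds for $b$, so $w((k+1)h)\ge\kappa t_k/2$.

Let $K$ attain the minimum in (6). Then $\varepsilon_n\le1$, $Q_K\le\varepsilon_n^K$ and $n\varepsilon_n^{K+1}\ge1$. With $\rho=\varepsilon_n/(4\kappa)\geq\varepsilon_n$,
$$t_{K+1}\le(4\kappa\rho)^K\le t_1\rho^K.$$
There is therefore a first $k\le K$ with $t_{k+1}\le\rho t_k$. For this $k$,
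$$t_k\ge t_1\rho^{k-1}\ge4\kappa\varepsilon_n^{K-1}\ge\frac{4\kappa}{n\varepsilon_n^2}.$$
At $\tau=(k+1)h$ we obtain
$$\frac{t(\tau)}{w(\tau)}+\frac1{\sqrt{nw(\tau)}}\le\frac{\varepsilon_n}{2\kappa^2}+\frac{\varepsilon_n}{\sqrt2\,\kappa}\le\frac{\varepsilon_n}{\kappa^2}.$$
Part (b) now follows from part (a).

### 3.3 The lower bound

Put $\varepsilon=\varepsilon_n/4\le1/4$, and let $K\ge1$ be the least integer with $n\varepsilon^{K+1}\le1$. For $1\le k<K$ we have $n^{-1/(k+1)}<\varepsilon<\varepsilon_n$, so (6) forces $Q_k\ge\varepsilon_n^k\ge\varepsilon^k$.

We build two populations of the form (2). Both have
$$G_0=\delta_h,\qquad F_1=\delta_0,\qquad F_2=\sum_{j=0}^{K-1}\varepsilon^j\delta_{jh}.$$
The first has $G_1=\delta_h$ and $\Psi=1$. The second has $G_1=\delta_h+\delta_0$ and $\Psi=1/(1+\varepsilon)$.

Before normalization, the first has observed measures
$$\nu^+_{01}=\nu^+_{11}=\delta_h,\qquad\nu^+_{02}=\nu^+_{12}=\sum_{j=1}^K\varepsilon^{j-1}\delta_{jh}.$$
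In the second, the mass of $\nu_{12}$ at $jh$ is $(\varepsilon^{j-1}+\varepsilon^j)/(1+\varepsilon)=\varepsilon^{j-1}$ for $1\le j<K$. The only observable difference is thus the atom of $\nu_{12}$ at $Kh$, which is divided by $1+\varepsilon$.

Both populations belong to $\mathcal P$. In each cell the hidden mass is at most the observed mass, which gives (C1). Each cell has observed mass at least $4/5$, all of it on $[h,\infty)$, and the total observed mass lies in $[19/5,14/3]$. This gives (C2), because $6/35>1/6$. For $k<K$,
$$t((k+1)h)\le\frac5{19}\cdot\frac{2\varepsilon^k}{1-\varepsilon}\le\varepsilon^k\le Q_k,$$
and this tail vanishes for $k\ge K$. Hence (C3) holds.

Let $q$ and $q'$ be the probabilities of the exceptional atom under the two TND laws. Then $q/(1+\varepsilon)\le q'\le q$ and $q/(1-q)\le\varepsilon^{K-1}/3$. The laws agree conditionally on avoiding that atom, so their $\chi^2$ divergence is
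$$\frac{(q-q')^2}{q(1-q)}\le\frac{\varepsilon^{K+1}}3\le\frac1{3n}.$$
The Kullback–Leibler divergence between the samples is therefore at most $1/3$. By Pinsker's inequality, their total variation distance is at most $6^{-1/2}<1/2$. Every test between the two populations thus errs with probability at least $1/4$ under one of them.

The two values of $\vartheta$ differ by $\varepsilon/\{2(2+\varepsilon)\}\ge\varepsilon_n/18$. Applying the testing bound to the test that selects the value nearer to $\widetilde\vartheta$ proves part (c). ∎
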